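# A Short Proof of the Likelihood Lower Bound for Preference DAGs under the Plackett–Luce Model

Claude

*Autonomous unpublished manuscript*

When a customer's preferences are described by a directed acyclic graph (DAG), their likelihood is the probability that a random ranking of the products respects every edge. Jagabathula, Mitrofanov, and Vulcano showed that, under the Plackett–Luce model with positive weights, this likelihood is at least an explicit product with one factor per node. The inequality is strict exactly when some node has two or more incoming edges in the transitive reduction of the DAG.

We prove this theorem, including the equality case, by a short induction on the number of products. We condition on the top-ranked product and observe that every product is reachable from a root. The proof invokes no earlier result and uses only finite sums. With equal weights, it proves the Björner–Wachs inequality for linear extensions.

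*Key words*: choice models, multinomial logit, Plackett–Luce model, partial orders, linear extensions

## 1. Introduction

Purchase histories reveal only part of a customer's preferences. A retailer may learn that she prefers one brand to two others and still know nothing about how those two compare. Jagabathula, Mitrofanov, and Vulcano (2022), hereafter JMV, record such information in a DAG and use it to predict purchases and to personalize promotions. Fitting their model requires the probability that a random ranking agrees with the DAG. Computing this probability is #P-hard even when all rankings are equally likely (Brightwell and Winkler 1991).

JMV therefore work with a product formula in which each item competes only against the items below it in the DAG. Their main theoretical result, Proposition 1 of their paper, says that this formula never exceeds the true likelihood under the Plackett–Luce (PL) model. It justifies their estimation procedure and underlies their approximation guarantees. The purpose of this note is to give a simpler proof.

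### 1.1. Summary of results

We prove the lower bound for every finite DAG and all positive weights. We also prove that equality holds exactly when the transitive reduction is a forest of rooted trees. The argument has two ingredients. First, a ranking that agrees with the DAG must begin with a root, and deleting that root removes one factor from the product formula without changing the others. Second, the sets of products reachable from the roots cover the whole category. The induction step then fits in one display, from which the equality case can be read off.

The same display gives an explicit improvement of the bound when some product is reachable from several roots. For completeness, we also derive an upper bound on the likelihood and bounds on purchase probabilities. Those last deductions follow JMV and are not new.

### 1.2. Related literature

The theorem belongs to two streams of literature: choice modeling and the enumeration of linear extensions.

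In choice modeling, Jagabathula and Vulcano (2018, Proposition 3.2) showed that the product formula is exact for forests. JMV take this as the base case of an induction on the number of surplus incoming edges. One lemma factors out a subtree, using a formula for merging two rankings. A second lemma clones a node and compares the resulting DAGs through an injection between rankings, using the marginalization property of the PL model. We need none of these steps, and the forest formula comes out of our proof as its equality case.

In combinatorics, the equal-weight case is the inequality of Björner and Wachs (1989, Theorem 6.3), who proved it by an injection. It also appears as Exercise 3.57 in Stanley (2012). Hammett and Pittel (2008) gave a proof by geometric probability. Chan, Pak, and Panova (2023, Section 4) gave another, which deletes one fixed minimal element and controls the effect with the FKG inequality. Chan and Pak (2023, Section 6) survey the subject. The weighted identity for forests appears in Chapoton et al. (2008, Lemma 5.3).

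The simplest earlier proof that we know is Reiner's, presented in Chan, Pak, and Panova (2023, Section 5). It builds order-preserving maps from the indicator vectors of principal upper ideals, compares generating functions, and passes to the limit $q\to1$ through Stanley's theory of $P$-partitions. This idea adapts to unequal weights, and we regard the adaptation as known. One writes the likelihood as an exponential integral over the cone of nonnegative order-preserving maps (Boussicault et al. 2012, Proposition 3.1) and restricts to the subcone spanned by those indicator vectors. That route is also short, but it needs the integral representation, a change of variables, and, for strictness, a comparison of the two cones. Our proof works directly from the finite sum that defines the likelihood, with no generating function, limit, or integral.

The method we use is classical. Deleting a root is the standard way to prove Knuth's (1973) hook formula for trees (see Pak, Petrov, and Sokolov 2019, Section 7.2). The recursion over minimal elements is also standard (Chan and Pak 2023, Proposition 3.5), and Bochkov and Petrov (2021) use a related induction for a different lower bound. Our observation is that the induction for trees survives, with weights, on an arbitrary DAG: a partition of the nodes becomes a cover, so an equality becomes an inequality. We know of no published proof along these lines, although in the equal-weight case it may well have been noticed by solvers of Stanley's exercise.

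## 2. Choice model description

This section fixes the notation and explains the role of the assumptions.

### 2.1. Modeling framework

Let $\mathcal N$ be a set of $n$ products. Each product $a$ has a weight $v_a>0$, and we write $v(A)=\sum_{a\in A}v_a$. A ranking $\sigma=(\sigma_1,\dots,\sigma_n)$ lists the products from most to least preferred. The PL model, which is the ranking form of the multinomial logit model, assigns it the probability

$$
\lambda(\sigma)=\prod_{i=1}^n\frac{v_{\sigma_i}}{v_{\sigma_i}+v_{\sigma_{i+1}}+\dots+v_{\sigma_n}}. \tag{1}
$$

Let $D$ be a DAG on $\mathcal N$. A ranking is *consistent* with $D$ if $a$ precedes $b$ for every edge $(a,b)$. Let $S_D$ be the set of consistent rankings. Let $\Psi_D(a)$ be the set of nodes reachable from $a$ by a directed path, including $a$ itself. The likelihood of $D$ and its product approximation are

$$
\lambda(D)=\sum_{\sigma\in S_D}\lambda(\sigma),
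\qquad
\tilde\lambda(D)=\prod_{a\in\mathcal N}\frac{v_a}{v(\Psi_D(a))}. \tag{2}
$$

For a DAG on a subset of the products, we apply (1) and (2) to that subset, keeping the same weights. Both quantities equal $1$ for the DAG with no nodes.

A *root* is a node with no incoming edge, and a *v-node* is a node with at least two. We write $D-r$ for the DAG obtained by deleting the node $r$ and its edges.

### 2.2. Discussion of model assumptions

As in JMV, every DAG is represented by its transitive reduction. That is, $D$ is *reduced*: no edge $(a,b)$ is accompanied by another directed path from $a$ to $b$. Removing such redundant edges changes neither $S_D$ nor $\Psi_D$, and every subgraph of a reduced DAG is reduced.

This convention matters only for the equality case. Without it, adding the edge $(a,c)$ to the chain $a\to b\to c$ would create a v-node without changing either quantity in (2).

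## 3. Theoretical analysis of the DAG-based model

We first treat the likelihood of a DAG and then the purchase probabilities. Complete proofs are in the Appendix.

### 3.1. Bounds for the likelihood of a DAG

The main result is Proposition 1 of JMV, together with the equality for forests.

**Proposition 1.** *Under the PL model with positive weights, every reduced DAG $D$ satisfies*

$$
\tilde\lambda(D)\le\lambda(D).
$$

*The inequality is strict if and only if $D$ has a v-node.*

The idea is as follows. A root $r$ is ranked first with probability $v_r/v(\mathcal N)$, whereas its factor in $\tilde\lambda(D)$ is $v_r/v(\Psi_D(r))$. The ratio of these two numbers is the share of the total weight that is reachable from $r$. These shares add up to at least one, because every product is reachable from some root. Induction handles the remaining products.

Keeping track of the amount by which the shares exceed one sharpens the bound.

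**Corollary 1.** *In the setting of Proposition 1, suppose that $n\ge1$, and let $m(c)$ be the number of roots from which $c$ is reachable. Then*

$$
\lambda(D)\ \ge\ \tilde\lambda(D)\left(1+\sum_{c\in\mathcal N}\bigl(m(c)-1\bigr)\frac{v_c}{v(\mathcal N)}\right).
$$

For example, take $a\to c\leftarrow b$ with unit weights. Here $\tilde\lambda(D)=1/4$, and the corollary gives the exact likelihood $1/3$.

We turn to the upper bound of JMV. Let $\bar D$ be any DAG obtained from $D$ by keeping exactly one incoming edge at each v-node, and set $K(D)=\tilde\lambda(\bar D)/\tilde\lambda(D)$. Let $\ell=\max_a|\Psi_D(a)|$, and let $p$ be the number of nodes $a$ for which $\Psi_D(a)$ contains a v-node. Let $\Delta$ be the largest ratio $v_b/v_a$ with $b\in\Psi_D(a)\setminus\{a\}$, with $\Delta=0$ if $D$ has no edges.

**Proposition 2.** *Under the PL model with positive weights, every nonempty reduced DAG $D$ satisfies*

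$$
\tilde\lambda(D)\le\lambda(D)\le\lambda(\bar D)=K(D)\,\tilde\lambda(D),
\qquad K(D)\le(1+\ell\Delta)^p .
$$

*In particular, $\lambda(D)/\tilde\lambda(D)\to1$ along any sequence of instances with $n^2\Delta\to0$.*

### 3.2. Bounds for the purchase probability

A customer with DAG $D$ draws a PL ranking conditioned on lying in $S_D$ and buys the first product in it that belongs to the offer set $S$. Let $f(a,S,D)$ be the probability that she buys $a\in S$.

This probability is zero if $a$ is reachable from another member of $S$. Otherwise, adding the edges $(a,b)$ for all $b\in S\setminus\{a\}$ creates no cycle, and we let $D^+$ be the transitive reduction of the resulting DAG.

**Corollary 2.** *In the setting of Proposition 2, suppose that $a\in S$ is not reachable from any other member of $S$, and let $\hat f=\tilde\lambda(D^+)/\tilde\lambda(D)$. Then*

$$
\frac{\hat f}{K(D)}\ \le\ f(a,S,D)\ \le\ K(D^+)\,\hat f .
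$$

## 4. Conclusions and future work

The likelihood bound of JMV follows from conditioning on the first choice. Its error comes entirely from counting a product more than once when, at some stage of the ranking, it is reachable from several roots of the remaining DAG. Corollary 1 corrects for this at the first stage only. Whether such corrections improve estimation on retail data is an empirical question that we have not studied.

## Appendix

### A1. Proof of the main result

**Proof of Proposition 1.** We use induction on the number of nodes. With no nodes, both sides equal $1$. Otherwise, let $R$ be the set of roots of $D$.

A ranking is consistent with $D$ exactly when it consists of a root $r$ followed by a ranking consistent with $D-r$. The first factor in (1) is then $v_r/v(\mathcal N)$, and the other factors give the PL probability of the remaining ranking. Also, no other node reaches $r$, so deleting $r$ leaves all other reachability sets unchanged. Hence $v_r\,\tilde\lambda(D-r)=v(\Psi_D(r))\,\tilde\lambda(D)$. Therefore

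$$
\lambda(D)
=\sum_{r\in R}\frac{v_r}{v(\mathcal N)}\,\lambda(D-r)
\ \ge\ \sum_{r\in R}\frac{v_r}{v(\mathcal N)}\,\tilde\lambda(D-r)
=\tilde\lambda(D)\sum_{r\in R}\frac{v(\Psi_D(r))}{v(\mathcal N)}
\ \ge\ \tilde\lambda(D). \tag{A1}
$$

The first inequality is the induction hypothesis. The second holds because every node is reachable from a root, as we see by following edges backward.

*If $D$ has no v-node*, the backward path from each node is unique, so the sets $\Psi_D(r)$, $r\in R$, partition $\mathcal N$. Moreover, no $D-r$ has a v-node. Both inequalities in (A1) are then equalities.

*If $D$ has a v-node $c$*, take edges $(a,c)$ and $(b,c)$ with $a\ne b$, and roots $r$ and $r'$ that reach $a$ and $b$, respectively.

- If $r\ne r'$, then $c$ lies in both $\Psi_D(r)$ and $\Psi_D(r')$, so the second inequality is strict.
- If $r=r'$, then $r\notin\{a,b\}$, because in a reduced DAG neither of $a$ and $b$ can reach the other. Thus $c$ is still a v-node of $D-r$, and the first inequality is strict by induction. $\square$

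### A2. Proofs of the remaining results

**Proof of Corollary 1.** Omit the last inequality in (A1) and use $\sum_{r\in R}v(\Psi_D(r))=\sum_{c\in\mathcal N}m(c)\,v_c$. $\square$

**Proof of Proposition 2.** The lower bound is Proposition 1. Since $S_D\subseteq S_{\bar D}$, we have $\lambda(D)\le\lambda(\bar D)$. Since $\bar D$ has no v-node, Proposition 1 gives $\lambda(\bar D)=\tilde\lambda(\bar D)=K(D)\,\tilde\lambda(D)$. Next,

$$
K(D)=\prod_{a\in\mathcal N}\frac{v(\Psi_D(a))}{v(\Psi_{\bar D}(a))}.
$$

If $\Psi_D(a)$ contains no v-node, then no edge on a path from $a$ was deleted, and the factor of $a$ equals $1$. Each of the other $p$ factors is at most $v(\Psi_D(a))/v_a\le1+\ell\Delta$. The limit follows from $p\log(1+\ell\Delta)\le n^2\Delta$. $\square$

**Proof of Corollary 2.** The rankings in $S_D$ that place $a$ before the rest of $S$ are exactly those in $S_{D^+}$. Hence $f(a,S,D)=\lambda(D^+)/\lambda(D)$. Apply Proposition 2 to the numerator and to the denominator. $\square$
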